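# The Implicit Bias of Very Deep Matrix Factorization: Greedy Variable Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Lyu (2021) related gradient flow on matrix factorization to Greedy Low-Rank Learning. They also found that the equations of motion converge as the depth tends to infinity, and suggested that very large depth has little additional value. We determine what is learned in this limit. Let the depth tend to infinity and the initialization scale $\alpha$ tend to zero, at any relative rate. Gradient flow then converges to a classical algorithm, which adds one direction to a subspace, minimizes the loss exactly inside the subspace, and moves the subspace by gradient flow on the Grassmannian. The equivalence holds through all phases and for almost every initialization direction, whenever the run of the algorithm is regular. It follows that the benefit of depth saturates on each regular problem: the distance to low rank is asymptotic to a positive constant times $\alpha$, even at infinite depth. However, no fixed depth reproduces the infinite-depth bias on all problems. On any finite set of depths, including infinity, the choice between two solutions can be prescribed arbitrarily.

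## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Depth is one of the main design choices in such a model. We would like to know how this decision depends on depth, and what it becomes when the depth is very large.

Matrix factorization is the standard setting for this question. One minimizes a convex loss $f(W)$ by running Gradient Flow (GF) on the factors of $W=A_1\cdots A_L$, starting from a product of size $\alpha$. Gunasekar et al. (2017) conjectured that depth 2 minimizes the nuclear norm. Arora et al. (2019) and Razin & Cohen (2020) argued instead for a bias towards low rank. Li et al. (2021) refuted the conjecture and described the bias by an algorithm, Greedy Low-Rank Learning (GLRL). They also computed the limiting vector field as $L\to\infty$, and suggested that going much beyond depth 3 brings little gain. Cohen et al. (2023) developed the geometry of the infinite-depth flow and studied its outcomes numerically.

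**Question 1.1.** *What does GF learn when the depth is very large or infinite, and does the answer stop changing with depth?*

The analysis of Li et al. does not reach this regime. For $L\ge3$ it covers the first phase from identity initialization. Its error bound $\alpha^{4/(L(L+2))}$ tends to zero only if $L^2\ll\log(1/\alpha)$. At infinite depth GLRL itself degenerates, because the range of an exactly low-rank matrix cannot move.

**Our Contributions.** We work in the balanced, positive definite setting of Li et al.

- We prove that very deep GF is equivalent to *Greedy Variable Projection* (GVP), a continuous-time symmetric form of the Incremental OptSpace algorithm of Keshavan & Oh (2009). The result covers every phase, identifies the length of every plateau, and allows any relative rate of $L\to\infty$ and $\alpha\to0$ (Theorem 5.4).
- We show that at infinite depth, from almost every initial point of the linear-loss dynamics, exactly one eigenvalue escapes, along the top eigenvector of the negative gradient (Theorem 5.3). This is the infinite-depth form of a conjecture of Li et al. (Appendix J).
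- We show that the value of depth saturates on every regular problem (Corollary 6.1), but not uniformly over problems (Theorem 6.2).

The equivalence assumes explicit regularity conditions on the run of GVP (Definition 5.1). They involve neither $L$ nor $\alpha$. We verify them under restricted isometry, but we do not claim that they hold generically.

## 2 Related Works

**Small Initialization and Incremental Learning.** Jacot et al. (2021) conjectured saddle-to-saddle dynamics for deep linear networks and analyzed the first escape. Jin et al. (2023) proved incremental learning at depth 2 under restricted isometry. Pesme & Flammarion (2023) described all phases for diagonal networks, and Kumar & Haupt (2025) studied homogeneous networks near sparse saddles. These works keep the depth fixed. Berthier & Pillaud-Vivien (2026) found alternating slow and fast motion for mirror flows on the positive semidefinite cone, and observed that those flows differ from matrix factorization.

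**Variable Projection and Two Time Scales.** Eliminating the linear parameters of a model is due to Golub & Pereyra (1973). Keshavan et al. (2010) applied this idea on Grassmannians to matrix completion. In neural network theory, a similar reduction is obtained by imposing different learning rates on different layers (Marion & Berthier, 2023; Bietti et al., 2023). Here all layers have the same learning rate, and depth creates the separation. Our tracking estimate is a singular perturbation argument in the style of Tikhonov (1952).

## 3 Background

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\mathrm{sym}(A)=(A+A^\top)/2$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The loss $f$ is convex and $C^3$, with $f(W)=f(W^\top)$. We put $Q(W)=-\nabla f(W)$.

**Deep Matrix Factorization.** For $L\in\{3,4,\dots,\infty\}$, let
$$\delta=2/L,\qquad h(x)=(x^\delta-1)/\delta,$$
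with $h=\log$ when $L=\infty$. We start from $W(0)=\alpha M$, where $M\succ0$ is a $d\times d$ matrix. For finite $L$, each factor starts at $W(0)^{1/L}$ and has learning rate $1/L$.

In an eigenbasis of $W$, with eigenvalues $w_i$, the product then satisfies (Arora et al., 2018; Li et al., 2021, Theorem D.1)
$$\dot W_{ij}=K_{ij}Q_{ij},\qquad K_{ij}=\frac{w_i^2-w_j^2}{2(h(w_i)-h(w_j))},\tag{1}$$
where $K_{ij}=w_i^{2-\delta}$ if $w_i=w_j$. For $L=\infty$ this equation defines the flow. As in Lemma 6.1 of Li et al., it is equivalent to
$$\frac{d}{dt}h(W)=\mathrm{sym}(QW).\tag{2}$$

**Deep Limits.** A *deep limit* is any sequence of pairs $(L,\alpha)$ with $L\to\infty$ and $\alpha\to0$. It may have $L\equiv\infty$. It may also have $\alpha=c^L$ for a fixed $c<1$, in which case the factors start near $cI$ and are not small. Define
$$\varepsilon=\frac1{|h(\alpha)|},\qquad\text{so that}\qquad \frac1{\log(1/\alpha)}\le\varepsilon\le\delta+\frac1{\log(1/\alpha)}.$$
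In every deep limit, $1\ll1/\varepsilon\ll\alpha^{\delta-1}$. These are the three time scales of the dynamics.

## 4 Warmup Examples

**Linear Loss.** Suppose $Q$ is constant with a simple positive top eigenvalue, and $M=I$. In the time $s=\alpha^{1-\delta}t$,
$$W/\alpha=\big(I-(1-\delta)sQ\big)^{-1/(1-\delta)}.$$
One eigenvalue blows up at a finite value of $s$, while the other eigenvalues of $W$ remain of order $\alpha$. We call these eigenvalues *dormant*. Thus a plateau lasts for a time of order $\alpha^{\delta-1}$. The dormant block retains a memory of earlier plateaus, and in general it will not commute with later gradients.

**One Large Eigenvalue.** At $W=\sigma uu^\top+\alpha(I-uu^\top)$, equation (2) gives
$$\dot\sigma=\sigma^{2-\delta}u^\top Qu,\qquad \dot u=\frac{\sigma+\alpha}{2(h(\sigma)-h(\alpha))}(I-uu^\top)Qu.$$
When $\sigma$ is of order one, $\sigma$ moves at speed $1$ and $u$ at speed $\varepsilon$. We therefore expect $\sigma$ to stay optimal for the current $u$, while $u$ slowly descends the resulting loss. At infinite depth this slow motion exists only because $\alpha>0$, yet it finishes long before the next plateau ends.

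## 5 Greedy Variable Projection (GVP)

For $U\in\mathbb R^{d\times r}$ with orthonormal columns, define
$$F(U)=\min_{S\succeq0}f(USU^\top).$$
Let $S(U)$ be the minimizer, which we call the optimal *core*, and put $\mathcal W(U)=US(U)U^\top$. The function $F$ depends only on the span of $U$. When the minimizer is positive definite and nondegenerate, the gradient of $F$ on the Grassmannian is
$$\nabla F(U)=-2(I-UU^\top)\,Q(\mathcal W(U))\,U\,S(U).$$

> **Algorithm 1: Greedy Variable Projection**
>
> Set $r=0$ and $\overline W_0=0$, and let $U_0(\infty)$ be empty. While $\lambda_1(Q(\overline W_r))>0$:
>
> 1. Increase $r$ by one, and let $v_r$ be a unit top eigenvector of $Q(\overline W_{r-1})$.
> 2. Solve $dU_r/d\tau=-\nabla F(U_r)$ from $U_r(0)=[\,U_{r-1}(\infty)\ \ v_r\,]$.
> 3. Set $\overline W_r=\mathcal W(U_r(\infty))$.
>
> Return $\overline W_r$.

**Comparison to existing greedy algorithms.** GECO (Shalev-Shwartz et al., 2011) optimizes the core but keeps the old directions fixed. GLRL moves the core and the directions at comparable speeds. Incremental OptSpace uses the scheme of Algorithm 1, with two subspaces and discrete steps. Our contribution is that very deep GF carries out this scheme on its own.

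**Definition 5.1.** A run with $K$ phases is *regular* if the following hold for $1\le r\le K$.

- **(R1)** The top eigenvalue of $Q(\overline W_{r-1})$ is simple.
- **(R2)** The limit $U_r(\infty)$ exists. For every $\tau\in[0,\infty]$, the function $S\mapsto f(U_r(\tau)SU_r(\tau)^\top)$ has a positive definite minimizer with positive definite Hessian.
- **(R3)** If $r<K$, then $U_r(\infty)$ is a nondegenerate local minimizer of $F$ on the Grassmannian. If $r=K$, then $\|\nabla F\|^2\ge c\,(F-f(\overline W_K))$ near $U_K(\infty)$, for some $c>0$.
- **(R4)** Every positive semidefinite matrix of rank at most $r-2$ with range in $\operatorname{span}U_r(0)$ has loss greater than $f(\overline W_{r-1})$.

In a regular run, $\overline W_r$ has rank $r$ and $Q(\overline W_r)\overline W_r=0$. Hence $v_{r+1}\in\ker\overline W_r$, and $\overline W_K$ minimizes $f$ over positive semidefinite matrices. Condition (R4) is automatic for $r\le2$. The intermediate points may be spurious local minimizers, and the last phase may end on a continuum of solutions.

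**Example 5.2.** Let $W^*\succeq0$ have rank $K$ and distinct nonzero eigenvalues. Let $f(W)=\frac12\|\mathcal A(W-W^*)\|^2$, where
$$|\langle\mathcal AY,\mathcal AZ\rangle-\langle Y,Z\rangle|\le\theta\|Y\|\|Z\|$$
for symmetric $Y,Z$ of rank at most $2K$. If $\theta$ is below a threshold depending only on the nonzero eigenvalues of $W^*$, then the run is regular and ends nondegenerately at $W^*$. See Appendix D.1.

### 5.1 The Escaping Direction: A Theorem for the Dormant Block

On a plateau the gradient is nearly constant. After rescaling, the dormant block approximately follows
$$\frac{d}{ds}\log N=\mathrm{sym}(BN),\qquad N\succ0,\tag{3}$$
for a fixed symmetric matrix $B$.

**Theorem 5.3.** *Suppose the top eigenvalue of $B$ is positive and simple, with unit eigenvector $v$. Every solution of (3) blows up at a finite time $T$. There is an open set $\mathcal G(B)$ of initial points, of full measure and containing $I$, for which the following hold as $s\to T$:*

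1. *$\lambda_1(N)\to\infty$, and its unit eigenvector $u$ tends to $\pm v$.*
2. *$N-\lambda_1(N)uu^\top$ tends to a positive definite operator $N^+$ on $v^\perp$.*

*The map $N(0)\mapsto N^+$ is a $C^1$ submersion on $\mathcal G(B)$.*

*Proof sketch.* If $k$ eigenvalues blow up together, an energy inequality forces each to be of order $1/(T-s)$. The flow then expands volume in the variable $\log N$ by about $(T-s)^{-k}$ or more, while the available volume grows only polylogarithmically. Variation of the blow-up time can absorb one power of $T-s$, so $k\ge2$ has measure zero. For $k=1$, the coordinate $1/\log\lambda_1(N)$ turns the blow-up into convergence to an equilibrium, and only $u=\pm v$ is stable. Details are in Appendix B. ∎

### 5.2 Equivalence Between GF and GVP

Phase $r$ carries the dormant block along by parallel transport. Let $\Pi_r(\tau)$ be the orthogonal matrix solving
$$\Pi_r'=(U_r'U_r^\top-U_rU_r'^\top)\Pi_r,\qquad\Pi_r(0)=I.$$
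The limit $\Pi_r(\infty)$ exists, because (R3) gives the path finite length.

Set $s_0=0$ and $N_0(0)=M$. Let $N_r(s)$, for $s\ge s_r$, solve (3) on $\ker\overline W_r$, where $B=B_r$ is the restriction of $Q(\overline W_r)$. For $r<K$, let $s_{r+1}$ be its blow-up time, and set
$$N_{r+1}(s_{r+1})=\Pi_{r+1}(\infty)\,N_r^+\,\Pi_{r+1}(\infty)^\top.\tag{4}$$
Since $B_K\preceq0$, the last solution exists forever, and we put $s_{K+1}=\infty$. Let $\mathcal G$ be the set of $M$ for which $N_r(s_r)\in\mathcal G(B_r)$ for every $r<K$.

**Theorem 5.4.** *Suppose the run of GVP is regular. Then $\mathcal G$ is open and has full measure in the positive definite cone. For every $M\in\mathcal G$ and every deep limit, the solution of (1) from $\alpha M$ satisfies the following.*

1. ***Transitions.*** *For $1\le r\le K$ there are times $t_r$, with $\alpha^{1-\delta}t_r\to s_r$, such that*
$$W(t_r+4\tau/\varepsilon)\to\mathcal W(U_r(\tau))$$
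*uniformly on bounded sets of $\tau\ge0$.*
2. ***Plateaus.*** *For $0\le r\le K$ and $s\in(s_r,s_{r+1})$, at time $t=\alpha^{\delta-1}s$,*
$$W(t)\to\overline W_r,\qquad \lambda_{r+j}(W(t))/\alpha\to\lambda_j(N_r(s))>0\quad(1\le j\le d-r).$$
*Moreover, $\|W(t)-\overline W_r\|=O(\alpha)$ if $r<K$, or if $r=K$ and the last minimizer of $F$ is nondegenerate.*

*Proof sketch.* We split $W$ into an active block and a dormant block. Each phase has four stages. First, the dormant block follows (3) for a time of order $\alpha^{\delta-1}$. Second, one eigenvalue grows from order $\alpha$ to order one. Third, the core relaxes to its optimum while the subspace is frozen. Fourth, the subspace follows $-\nabla F$ on the time scale $1/\varepsilon$.

The second stage is the delicate one. It crosses an unbounded number of scales, and we must show that the total rotation of the remaining dormant block is small. The submersion property then carries the almost-everywhere statement from each phase to the next. Details are in Appendix C. ∎

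## 6 The Value of Depth: A View from GVP

The *$K$-low-rankness* of $W$ is its Frobenius distance to matrices of rank at most $K$. Li et al. proved that it is $O(\alpha)$ after the first phase, and speculated that this persists in later phases. The next corollary confirms this for all large depths. It also shows that further depth cannot improve the order, and that the constant converges.

**Corollary 6.1.** *Suppose the run is regular with $K<d$. Fix $M\in\mathcal G$ and $s>s_K$. In every deep limit, the $K$-low-rankness of $W(\alpha^{\delta-1}s)$ is $(1+o(1))\,\alpha\|N_K(s)\|$.*

*If the last minimizer is nondegenerate, there are $L_0,\alpha_0,C$ such that*
$$\alpha/C\le\|W(\alpha^{\delta-1}s)-\overline W_K\|\le C\alpha\qquad\text{for all }L_0\le L\le\infty,\ \alpha\le\alpha_0.$$

*Proof.* The first claim is part 2 of Theorem 5.4. If the second failed, a sequence of counterexamples would form a deep limit contradicting the same statement. ∎

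The threshold $L_0$ necessarily depends on the problem.

**Theorem 6.2.** *Let $\mathcal L\subset\{3,4,\dots,\infty\}$ be finite, and choose a sign $\pi_L$ for each $L\in\mathcal L$. There is a matrix sensing problem in dimension $|\mathcal L|+2$ with exactly two rank-one positive semidefinite solutions $W_+$ and $W_-$, such that depth-$L$ GF from $\alpha I$ satisfies*
$$\lim_{\alpha\to0}\lim_{t\to\infty}W(t)=W_{\pi_L}\qquad\text{for every }L\in\mathcal L.$$

The proof is in Appendix D.2. For example, all depths from 3 to $10^6$ can select one solution while infinite depth selects the other. The two solutions have the same spectrum, so no spectral regularizer explains the choice.

## 7 Conclusion and Future Directions

We identified the implicit bias of very deep matrix factorization with Greedy Variable Projection. Depth separates the motion of the core from that of its subspace, and on regular problems the order of the limits $L\to\infty$ and $\alpha\to0$ does not matter.

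Our theorem does not cover runs in which the optimal core becomes singular. Describing the limit through such a point is the main remaining step. It would also be useful to treat asymmetric matrices and unbalanced initializations.

## A Preliminary Lemmas

Constants $c,C>0$ are independent of $\alpha$ and of $\delta\in[0,2/3]$. Differential inequalities for locally Lipschitz functions hold almost everywhere.

By (1), $\dot f=-\sum K_{ij}Q_{ij}^2$. The mean value theorem gives $0<K_{ij}\le\max(w_i,w_j)^{2-\delta}$. The one-sided derivatives of an eigenvalue are the eigenvalues of $\dot W$ compressed to its eigenspace. Hence, in a suitable eigenbasis,
$$\dot w_i=w_i^{2-\delta}Q_{ii}.\tag{5}$$

**Lemma A.1 (Splitting at $r$).** *While $\lambda_r(W)>\lambda_{r+1}(W)$, we can write $W=USU^\top+\alpha VNV^\top$, with $[U\ V]$ orthogonal and $U$ spanning the top $r$ eigenvectors, so that*
$$\tfrac{d}{dt}h(S)=\mathrm{sym}(U^\top QU\,S),\qquad \tfrac{d}{dt}h(N)=\alpha^{1-\delta}\,\mathrm{sym}(V^\top QV\,N),\tag{6}$$
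*and $\dot U=V\Omega$, $\dot V=-U\Omega^\top$. In eigenbases of $S$ and $N$, with eigenvalues $\sigma_i$ and $n_j$,*
$$\Omega_{ji}=\frac{\sigma_i+\alpha n_j}{2(h(\sigma_i)-h(\alpha n_j))}(V^\top QU)_{ji}.\tag{7}$$

*Proof.* The two spectral subspaces are $C^1$, so we can choose frames with $U^\top\dot U=0$ and $V^\top\dot V=0$. Differentiate $h(W)=Uh(S)U^\top+Vh(\alpha N)V^\top$ and apply (2). The diagonal blocks give (6), since $h(\alpha N)=\alpha^\delta h(N)+h(\alpha)I$. The off-diagonal block gives
$$\Omega h(S)-h(\alpha N)\Omega=\tfrac12(V^\top QUS+\alpha NV^\top QU).\qquad∎$$

**Lemma A.2 (Relaxation of the core).** *Let $g$ be convex and $C^2$ on symmetric $r\times r$ matrices, with a unique minimizer $S^*\succ0$. Let $S(0)\succ0$, and suppose every $S\succeq0$ with $g(S)\le g(S(0))$ has rank at least $r-1$. Then the infinite-depth flow for $g$ converges to $S^*$.*

*Proof.* Put $G=-\nabla g(S)$. The sublevel set is compact, so $S$ and $G$ are bounded, and $\sigma_i\ge c$ for $i<r$. By (5), $\frac{d}{dt}\sigma_r^{-1}=-G_{rr}$. Thus $\sigma_r\ge c/(1+t)$, and the solution exists forever.

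It follows that $K_{ij}\ge c(\sigma_i^2+\sigma_j^2)/\log(2+t)$. Integrating the loss decrease and applying Cauchy–Schwarz gives $\int_0^T\|GS\|\,dt=O(\sqrt{T\log T})$.

Suppose $g(S)-g(S^*)\ge\gamma>0$ for all time. In an eigenbasis of $S$, every entry of $G$ other than $G_{rr}$ is $O(\|GS\|)$. Convexity gives
$$\gamma\le\langle G,S^*-S\rangle\le G_{rr}S^*_{rr}+C\|GS\|.$$
Hence $G_{rr}\ge c-C\|GS\|$, which makes $\sigma_r^{-1}$ eventually negative. This contradiction shows that $g(S)\to g(S^*)$, and so $S\to S^*$. ∎

We also use two standard facts about smooth vector fields on manifolds.

- **(F1)** The points that converge to an equilibrium whose linearization has an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem; see Lee et al. (2019).
- **(F2)** Let $\Gamma$ be a submanifold of equilibria. Suppose the linearization at each of its points has $\operatorname{codim}\Gamma$ eigenvalues with negative real part. Then all points in a neighborhood of $\Gamma$ converge to $\Gamma$, and the limit map is a $C^1$ retraction (Fenichel, 1979; Falconer, 1983).

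## B Proof for Theorem 5.3

Write $X=\log N$, with eigenvalues $x_i=\log n_i$. Let $\mu_1=\lambda_1(B)$. Entries $B_{ij}$ are taken in the eigenbasis of (5). Constants in this appendix may depend on the trajectory.

**Step 1: the blow-up rate.** Jensen's inequality gives
$$(v^\top Xv)'=\mu_1v^\top e^Xv\ge\mu_1e^{v^\top Xv},$$
so the maximal time $T$ is finite. By (5), each $1/n_i$ is Lipschitz. Hence $k\ge1$ eigenvalues tend to infinity, and the others have positive finite limits. With $\ell=-\log(T-s)$, the Lipschitz bound also gives $x_i\ge\ell-C$ for $i\le k$.

Let $\Phi=\langle B,N\rangle=\sum_i x_i'$. Then
$$\Phi'=\sum_{i,j}K_{ij}B_{ij}^2\ge\sum_{i\le k}(x_i')^2.\tag{8}$$
Choose $C_0\ge|\sum_{i>k}x_i'|$. Once $\Phi>C_0$, we have $\Phi'\ge(\Phi-C_0)^2/k$. Since $\Phi$ is finite before $T$, this forces $\Phi\le C_0+k/(T-s)$. Integrating gives $\sum_{i\le k}x_i\le k\ell+C$. Therefore
$$x_i=\ell+O(1)\qquad(i\le k).\tag{9}$$

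In particular, $(T-s)\Phi$ is bounded. Put $z_i=dx_i/d\ell=(T-s)n_iB_{ii}$. By (8) and integration by parts,
$$\int\sum_{i\le k}z_i^2\,d\ell\le\int(T-s)\Phi'\,ds=k\ell+O(1).$$
Together with (9), this shows that $\int^\infty\sum_{i\le k}(z_i-1)^2d\ell<\infty$. So the set of $\ell$ at which some $B_{ii}$ with $i\le k$ is negative has finite measure.

**Step 2: simultaneous blow-up has measure zero.** The derivative of the matrix exponential multiplies entry $(i,j)$ by $\Lambda_{ij}=(n_i-n_j)/(x_i-x_j)$, read as $n_i$ when $x_i=x_j$. Hence the divergence of the vector field $\mathrm{sym}(Be^X)$ is
$$\Phi+\tfrac12\sum_{i<j}\Lambda_{ij}(B_{ii}+B_{jj}).$$
We integrate its terms in $s$.

- The term $\Phi$ contributes $k\ell+O(1)$.
- For $i<j\le k$, we have $\Lambda_{ij}\,ds=O(d\ell)$. By Step 1, the contribution is at least $-C$.
- For $i\le k<j$, eventually $\Lambda_{ij}\,ds=O(d\ell/\ell)$. The contribution is $O(\log\ell)$.
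- The remaining terms contribute $O(1)$.

By Liouville's formula, the Jacobian determinant $J(s)$ of $X(0)\mapsto X(s)$ satisfies $\log J\ge k\ell-O(\log\ell)$. If $k\ge2$, then for $s$ near $T$,
$$J(s)\ge(T-s)^{-3/2},\qquad\|X(s)\|_{\rm op}\le2\log\tfrac1{T-s}.\tag{10}$$

Let $E_m$ be the set of initial points with $2/m\le T\le m$ for which (10) holds whenever $T-s\le1/m$. For $\eta<1/(2m)$, divide $E_m$ into $O(m/\eta)$ slices of the form $(j+1)\eta\le T<(j+2)\eta$.

The flow at time $j\eta$ maps slice $j$ injectively into a ball of radius $2\log(1/\eta)$, with Jacobian at least $(2\eta)^{-3/2}$. Thus the measure of $E_m$ is $O(m\eta^{1/2}\log^C(1/\eta))$. Letting $\eta\to0$ shows that $E_m$ is null. Hence $k=1$ for almost every initial point.

**Step 3: the direction.** Suppose $k=1$. Near $T$, write $X=\zeta^{-1}uu^\top+Y$, with $\|u\|=1$, $Yu=0$ and $Y$ bounded. Put $P=I-uu^\top$ and $q=u^\top Bu$. Change time by $d\vartheta=\frac12\zeta e^{1/\zeta}ds$. By (9), $d\vartheta$ is comparable to $d\ell/\ell$, so $\vartheta\to\infty$. Lemma A.1 gives
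$$\frac{d\zeta}{d\vartheta}=-2q\zeta,\qquad\frac{du}{d\vartheta}=w:=(I-\zeta Y)^{-1}(I+e^{-1/\zeta}e^Y)PBu,$$
$$\frac{dY}{d\vartheta}=-uw^\top Y-Ywu^\top+2\zeta^{-1}e^{-1/\zeta}\,\mathrm{sym}(PBPe^Y).$$
This system extends smoothly through $\zeta=0$, by replacing $e^{-1/\zeta}$ with zero for $\zeta\le0$.

Eventually $dq/d\vartheta\ge\|PBu\|^2\ge c\|w\|^2$. Hence $q$ increases to an eigenvalue $\mu$ of $B$, and $\mu>0$ because $\zeta\to0$.

The quantity $\|PBu\|^2$ is the variance of a distribution on the spectrum of $B$ with mean $q$. It is therefore at least $c(\mu-q)$ for $q$ just below $\mu$. So $\mu-q$ decays exponentially, as does $\zeta$. Cauchy–Schwarz on unit intervals gives $\int\|w\|\,d\vartheta<\infty$. Thus the trajectory converges to an equilibrium $(0,u_\infty,Y_\infty)$ with $Bu_\infty=\mu u_\infty$.

The linearization there is block triangular. Its eigenvalues are $-2\mu$ in the $\zeta$ direction, those of $B-\mu I$ on $u_\infty^\perp$ in the $u$ directions, and zero in the $Y$ directions. If $\mu<\mu_1$, one of them is positive. By (F1), and by pulling back under the flow at rational times, this happens only for a null set of initial points.

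Let $\mathcal G(B)$ consist of the points with $k=1$ and $\mu=\mu_1$. The manifold $\Gamma=\{(0,\pm v,Y)\}$ satisfies (F2), so $\mathcal G(B)$ is open. A $C^1$ retraction is a submersion near its image. Composing it with a fixed-time flow map shows that $N(0)\mapsto N^+=e^{Y_\infty}|_{v^\perp}$ is a submersion. Finally, the solution $(I-sB)^{-1}$ shows that $I\in\mathcal G(B)$. ∎

## C Proofs for the Equivalence Between GF and GVP

Throughout this appendix, fix a regular run and a deep limit.

### C.1 Tracking the Optimal Core

Fix $1\le r\le K$ and split $W$ at $r$. By (R2) and the implicit function theorem, $S(U)$ and $F(U)$ are $C^2$ near the closure of the path of phase $r$. Define
$$e=\big(f(USU^\top)-F(U)\big)^{1/2},\qquad p=\big(F(U)-f(\overline W_r)\big)^{1/2},$$
where $p$ is used only near the endpoint. For small $e$, the quantities $e$, $\|S-S(U)\|$ and $\|U^\top Q(USU^\top)U\|$ are comparable.

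**Lemma C.1.** *The following hold as long as $N$ stays in a fixed compact set of positive definite matrices.*

*(a) Suppose that at times $t_0$ we have $e\to0$ and $\operatorname{span}U\to\operatorname{span}U_r(0)$. Then at times $t_0+4\tau/\varepsilon$, uniformly for bounded $\tau$,*
$$e\to0,\qquad\operatorname{span}U\to\operatorname{span}U_r(\tau),\qquad V-\Pi_r(\tau)V(t_0)\to0.$$

*(b) Suppose $USU^\top\to\overline W_r$ at times $t_0$. Over a further time $O(\alpha^{\delta-1})$, we have $e\to0$ uniformly, and the path of $(U,V)$ has length $o(1)$. Moreover, $e+p=O(\alpha)$ once $t-t_0\ge c\alpha^{\delta-1}$.*

*Proof.* Write $g=\|\nabla F(U)\|$. We have $Q(W)=Q(\mathcal W(U))+O(e+\alpha)$, and hence $\|V^\top QU\|=O(g+e+\alpha)$. Also $h(\sigma_i)-h(\alpha n_j)=1/\varepsilon+O(1)$. Equation (7) gives
$$\dot U=-\tfrac\varepsilon4\nabla F(U)+O\big(\varepsilon(\varepsilon g+e+\alpha)\big).\tag{11}$$
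The function $e^2$ vanishes to second order on the graph $S=S(U)$, so its derivative in $U$ is $O(e)$. The coefficients $K_{ij}$ for $S$ are bounded above and below. By (6), $\frac{d}{dt}e^2\le-ce^2+Ce\alpha+Ce\|\dot U\|$. For small $\varepsilon$, this yields
$$\dot e\le-ce+C\alpha+C\varepsilon g.\tag{12}$$

For (a), equation (12) gives $e=o(1)$ uniformly. Apply Grönwall's inequality to (11) and to $\dot V=-U\dot U^\top V$ in the time $\tau$. These estimates also keep the trajectory in the neighborhood where they hold.

For (b), condition (R3) and smoothness give $cp\le g\le Cp$. Then (11) gives $\dot p\le\varepsilon(-cp+Ce+C\alpha)$. Put $z=p+C_1\varepsilon e$, with $C_1$ a large constant. Using (12),
$$\dot z\le-c\varepsilon(p+e)+C\varepsilon\alpha.$$
Integration bounds the length of $(U,V)$ by $C\big(z(t_0)+\varepsilon\alpha(t-t_0)\big)=o(1)$. Thus the trajectory stays near the endpoint. The same inequality and (12) give
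$$p+e\le C\,(p+e)(t_0)\exp\big(-c\varepsilon(t-t_0)\big)+C\alpha.$$
The last claim follows because $\varepsilon\alpha^{\delta-1}\gg\log(1/\alpha)$. ∎

### C.2 Escaping a Plateau

**Lemma C.2.** *Let $r<K$ and $N_r(s_r)\in\mathcal G(B_r)$. Suppose that for every $s\in(s_r,s_{r+1})$, the splitting at $r$ at time $\alpha^{\delta-1}s$ satisfies*
$$USU^\top=\overline W_r+O(\alpha),\qquad VNV^\top\to N_r(s).$$
*Then for every $\theta>0$ there are $\eta>0$ and times $b'$ such that, eventually along the sequence,*
$$|\alpha^{1-\delta}b'-s_{r+1}|\le\theta,\qquad\lambda_{r+1}(W(b'))=\eta,\qquad\|W(b')-\overline W_r\|\le\theta.$$
*In the splitting at $r+1$ at that time, $\operatorname{span}U$ is within $\theta$ of $\operatorname{span}U_{r+1}(0)$, and $\|VNV^\top-N_r^+\|\le\theta$.*

*Proof.* Write $\overline Q=Q(\overline W_r)$, $v=v_{r+1}$ and $\mu=\lambda_1(\overline Q)$. Decompose $W$ spectrally as
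$$W=Z+R,\qquad R=\sigma uu^\top+\alpha VNV^\top,$$
where $Z$ contains the top $r$ eigenvalues. Here $V$ and $N$ come from the splitting at $r+1$. Put $D=\|Z-\overline W_r\|$ and $\xi=V^\top v$.

Start at $b=\alpha^{\delta-1}s$, with $s$ close to $s_{r+1}$. Then $\sigma(b)/\alpha\to A:=\lambda_1(N_r(s))$. By Theorem 5.3, we can choose $s$ so that $A$ is as large as we wish, and so that $\|\xi(b)\|$ and $\|VNV^\top-N_r^+\|$ are as small as we wish. Put $a=D(b)+\sigma(b)$, which is $O(\alpha)$ for fixed $s$. The constants below do not depend on $s$ or $\eta$, and $o(1)$ refers to fixed $s$ and $\eta$.

We follow the flow until $\sigma=\eta$. We also stop if $D$ or $\|\xi\|$ reaches a small fixed constant, or if $N$ moves by such a constant. The estimates will exclude these other stopping conditions.

*The new eigenvalue.* The component of $v$ in the range of $Z$ is $O(D)$. Thus $u$ is close to $\pm v$, and (5) gives
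$$\dot\sigma\ge\tfrac\mu2\sigma^{2-\delta}.\tag{13}$$
The elapsed time is at most $C\sigma(b)^{\delta-1}$. After multiplication by $\alpha^{1-\delta}$, this is $O(A^{-1/3})$. By (6), $N$ also moves by $O(A^{-1/3})$.

*The old block.* Apply Lemma A.1 at $r$. In an eigenbasis of $W$, each entry of $\dot Z$ is a bounded nonnegative multiple of the corresponding entry of $Q$. The rotation of the range of $Z$ has speed $O(\|\dot Z\|)$. Hence
$$\langle Q,\dot Z\rangle\ge c\|\dot Z\|^2,\qquad\|\dot R\|\le C\sigma^{2-\delta}+C\sigma\|\dot Z\|.$$
Consider the energy $E=f(Z+R)-f(\overline W_r+R)$. Young's inequality and (13) give
$$\dot E\le-\langle Q,\dot Z\rangle+CD\|\dot R\|\le-c\|\dot Z\|^2+CD\dot\sigma.$$
By (R2) and (R3), $cD^2-C\sigma D\le E\le CD^2+C\sigma D$. Integrating, and using that $\sigma$ increases,
$$D(t)^2+\int_b^t\|\dot Z\|^2\le Ca^2+C\sigma(t)\sup_{[b,t]}D.$$
It follows that $D\le C(\sigma+a)$ and $\int_b^t\|\dot Z\|^2\le C(\sigma(t)+a)^2$.

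By (13), $\sigma$ spends time at most $C/x$ in $[x,2x]$. During that time $Z$ travels at most $C(x+a)/\sqrt x$, by Cauchy–Schwarz. Summing over dyadic values of $x\ge\sigma(b)$ gives
$$\int\|\dot Z\|\,dt\le C\sqrt\eta+o(1).\tag{14}$$

*The dormant frame.* By (7), $\dot V=-u\omega^\top+O(\|\dot Z\|)$, where
$$\omega=\kappa\big(I+O(1/\log A)\big)V^\top Qu,\qquad\kappa=\frac{\sigma}{2(h(\sigma)-h(\alpha))}\le C\sigma^{1-\delta}.$$
Here we used $h(\sigma)-h(\alpha n_j)=\alpha^\delta(h(\sigma/\alpha)-h(n_j))$ and $h(x)\ge\log x$.

We have $(u^\top v)u=v-V\xi+O(D)$ and $(\overline Q-\mu I)v=0$. Therefore
$$(u^\top v)\,V^\top Qu=V^\top(\mu I-\overline Q)V\xi+O(\sigma+a).$$
By (R1), $V^\top(\mu I-\overline Q)V\succeq c(I-\xi\xi^\top)$. For large $A$, we obtain
$$\tfrac{d}{dt}\|\xi\|\le-c\kappa\|\xi\|+C\kappa(\sigma+a)+C\|\dot Z\|.$$
By (13), $\int\kappa(\sigma+a)\,dt\le C\eta+Ca\log(1/\alpha)$. Integrating and using (14) bounds both $\sup\|\xi\|$ and $\int\kappa\|\xi\|\,dt$. Since $\|\omega\|\le C\kappa(\|\xi\|+\sigma+a)$, we conclude that
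$$\sup\|\xi\|+\int\|\dot V\|\,dt\le C\big(\|\xi(b)\|+\sqrt\eta\big)+o(1).$$

Choose $s$ close enough to $s_{r+1}$ and $\eta$ small enough. Then the flow stops at $\sigma=\eta$, and all the stated errors are below $\theta$. ∎

### C.3 Proof for Theorem 5.4

Preimages of null sets under $C^1$ submersions are null. The matrices $\Pi_r(\infty)$ do not depend on $M$. Theorem 5.3 and (4) therefore show that $\mathcal G$ is open and has full measure.

Fix $M\in\mathcal G$. We prove the following by induction.

> $(H_r)$ There are times $a_r$, with $\alpha^{1-\delta}a_r\to s_r$, at which the splitting at $r$ satisfies $USU^\top\to\overline W_r$ and $VNV^\top\to N_r(s_r)$.

Statement $(H_0)$ holds with $a_0=0$. Assume $(H_r)$.

**Plateau.** Fix $s\in(s_r,s_{r+1})$. While $N$ stays in a compact set, Lemma C.1(b) shows that $V$ moves by $o(1)$ and that $Q\to Q(\overline W_r)$ up to time $\alpha^{\delta-1}s$. For $r=0$ this is immediate.

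In the rescaled time, equation (6) for $N$ therefore converges to (3). Continuous dependence keeps $N$ in a compact set and gives $VNV^\top\to N_r(s)$. At a nondegenerate minimizer, $\|USU^\top-\overline W_r\|=O(e+p)=O(\alpha)$. This proves part 2 for this value of $r$.

**Escape and relaxation.** If $r<K$, apply Lemma C.2 with small $\theta$, and split at $r+1$. For $U$ near $U_{r+1}(0)$, condition (R2) gives the convex functions $g_U(S)=f(USU^\top)$ positive definite minimizers and uniformly compact sublevel sets. By (R4) and compactness, the sublevel set of $S(b')$ contains no positive semidefinite matrix of corank two or more. So Lemma A.2 applies.

For fixed $\theta$, the possible values of $(U,S)$ at $b'$ lie in a compact set with $S\succeq\eta I$. Along the infinite-depth core flow with $U$ frozen, $e$ decreases to zero. By compactness, $e\le\theta$ after a common finite time.

Over that time, (6) and (7) show that the actual $U$, $V$ and $N$ move by $o(1)$, and that the actual $S$ follows the frozen flow up to $o(1)$. Let $\theta\to0$ slowly along the sequence. We obtain times $t_{r+1}$, with $\alpha^{1-\delta}t_{r+1}\to s_{r+1}$, at which
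$$e\to0,\qquad\operatorname{span}U\to\operatorname{span}U_{r+1}(0),\qquad VNV^\top\to N_r^+.$$

**Transition.** Over a time $O(1/\varepsilon)$, the matrix $N$ moves by $O(\alpha^{1-\delta}/\varepsilon)=o(1)$. Lemma C.1(a) now proves part 1 for phase $r+1$. Letting $\tau\to\infty$ slowly along the sequence, and using (4), gives $(H_{r+1})$. ∎

## D Proofs for the Examples

### D.1 Proof for Example 5.2

Let $\mu_i=\lambda_i(W^*)$. For $f_0=\frac12\|W-W^*\|^2$, phase $r$ stays at the top $r$ eigenvectors of $W^*$. Here $F=\text{const}-\frac12\|U^\top W^*U\|^2$, whose Hessian has eigenvalues $2\mu_i(\mu_i-\mu_j)>0$ for $i\le r<j$. All conditions of Definition 5.1 hold with margins independent of $d$.

The first two derivatives of $USU^\top$, along geodesics in $U$ and lines in $S$, have rank at most $2r$. Hence $f-f_0$ is $O(\theta)$ in $C^2$ on bounded sets of $(U,S)$. For bounded $W$ of rank at most $K$, the two gradients differ by $O(\theta)$ in spectral norm. These bounds are also independent of $d$.

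By the implicit function theorem, each nondegenerate minimizer moves by $O(\theta)$. Inductively, so do $v_r$ and $U_r(0)$. Thus phase $r$ starts and stays in a strongly convex neighborhood of its minimizer, and the regularity conditions persist. For $r=K$ this minimizer is $W^*$, since $f(W^*)=0$. ∎

### D.2 Proof for Theorem 6.2

**The problem.** Index coordinates by $0,1$ and $j=2,\dots,d-1$, where $d=|\mathcal L|+2$. For parameters $c_j,\gamma,\nu>0$ and $b_j\in\mathbb R$, let
$$X_1=e_0e_0^\top-\gamma\sum_je_je_j^\top,\qquad X_2=e_1e_1^\top+\sum_j\Big(4\nu\,\mathrm{sym}\big((b_je_0+e_1)e_j^\top\big)-2\gamma c_je_je_j^\top\Big).$$
With residuals $\rho_1=1-\langle X_1,W\rangle$ and $\rho_2=\frac12-\langle X_2,W\rangle$, define on symmetric matrices
$$f(W)=\tfrac12\rho_1^2+\tfrac12\rho_2^2+\sum_jW_{0j}^2.$$
A solution $ww^\top$ has $w_0\ne0$, and hence $w_j=0$ for $j\ge2$. So the rank-one solutions are $W_\pm=w_\pm w_\pm^\top$, with $w_\pm=e_0\pm e_1/\sqrt2$. The derivative of the $d$ measurements with respect to $w$ is invertible at both points.

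**The rank-one paths.** For finite $L$, the rank-one limit of (6) and (7) is, after a change of time,
$$\dot\sigma=L\sigma q,\qquad\dot u=Qu-qu,\qquad q=u^\top Qu.\tag{15}$$
Let $v$ be the top eigenvector of $Q(0)$, so that $v=e_0+O(\nu)$. The equilibrium $(0,v)$ is hyperbolic with one unstable direction. Follow its unstable branch with $\sigma>0$, normalized by $\sigma(0)=1/2$.

For $L=\infty$, set $(\sigma,u)=(0,v)$ for $t<0$. For $t>0$, use $\sigma=S(u)$ and the same equation for $u$. This is the first phase of GVP up to a change of time.

In both cases,
$$\dot u_1=(\rho_2-q)u_1+2\nu\rho_2\sum_ju_j,$$
$$\dot u_j=-\big(\gamma\rho_1+2\gamma c_j\rho_2+\sigma u_0^2+q\big)u_j+2\nu\rho_2(b_ju_0+u_1).$$
For $\nu=0$, the path has $u=e_0$ and $\sigma=\sigma_L$, where $\sigma_L(t)=(1+e^{-Lt})^{-1}$ and $\sigma_\infty=\mathbf 1_{t>0}$. Let $\xi_{j,L}$ be the bounded solution of
$$\dot\xi=1-\big(1+\gamma(c_j+1-\sigma_L)\big)\xi.$$
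Define
$$\omega_L(t)=\exp\Big(-\int_0^t(\sigma_L-\tfrac12)\Big),\qquad m_L=\sum_jb_j\int_{\mathbb R}\omega_L\,\xi_{j,L}\,dt.$$

**Choosing the parameters.** We have $0\le\gamma\xi_{j,L}\le1/c_j$. Dominated convergence gives, as $\gamma\to\infty$,
$$\gamma\int\omega_L\xi_{j,L}\,dt\to G_L(c_j),\qquad G_L(c)=\int_{[0,1]}\frac{d\beta_L(x)}{c+1-x},$$
where $\beta_L$ is the image of the measure $\omega_L\,dt$ under $\sigma_L$.

For finite $L$, the density of $\beta_L$ is proportional to $(x(1-x))^{1/(2L)-1}$. The measure $\beta_\infty$ has mass 2 at each endpoint. These measures are linearly independent, so their Stieltjes transforms $G_L$ are linearly independent on $(0,\infty)$. Choose the $c_j$ so that the matrix $(G_L(c_j))$ is invertible. Then fix $\gamma$ large, and solve for $b$ so that $m_L=\pi_L$ for every $L\in\mathcal L$.

**The sign of $m_L$ determines the endpoint.** Fix a small $\eta>0$, take $\nu\ll\eta$, and let $T$ be the first time at which $|u_1|=\eta$. While all coordinates other than $u_0$ are at most $\eta$ in absolute value,
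$$\rho_1=1-\sigma+O(\eta^2),\qquad q=1-\sigma+O(\eta^2),\qquad\rho_2=\tfrac12+O(\eta^2).$$
Hence $\sigma\le1+O(\eta^2)$, and the damping coefficient of each $u_j$ is at least $1/2$. It follows that $u_j=O(\nu)$ until $T$.

The weight $\omega(t)=\exp(-\int_0^t(\rho_2-q))$ is at most $Ce^{-|t|/4}$ for $t\le T$, and
$$\omega(t)u_1(t)=2\nu\int_{-\infty}^t\omega\rho_2\sum_ju_j.$$
As $\nu\to0$, we therefore have $T\to\infty$. On bounded intervals, $\sigma\to\sigma_L$, $\omega\to\omega_L$ and $u_j/\nu\to b_j\xi_{j,L}$.

By dominated convergence, there is a fixed $t_0$ such that $|\omega u_1/\nu^2-m_L|<1/2$ for $t_0\le t\le T$ and all small $\nu$. Thus $T$ is finite, $u_1(T)=\pi_L\eta$, and $\sigma(T)=1+O(\eta^2)$.

For $\nu=0$, the plane spanned by $e_0,e_1$ is invariant, and the sign of $u_0u_1$ is preserved. Its critical matrices of rank at most one are $0$, $e_0e_0^\top$, $\frac12e_1e_1^\top$ and $W_\pm$. A planar path from $u_1=\pi_L\eta$, $\sigma\approx1$ is bounded and starts with loss close to $1/8$. This excludes the limits $0$ and $\frac12e_1e_1^\top$. The limit $e_0e_0^\top$ is excluded because $|u_1|$ grows near it. So the path converges to $W_{\pi_L}$.

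This limit is a nondegenerate attractor, so the conclusion persists for small $\nu$. Fix a value of $\nu$ that works for all $L\in\mathcal L$.

**Returning to GF.** Near $W_\pm$, invertibility of the measurement derivative gives $\|Qu\|^2\ge cf$, where $u$ is the top eigenvector of $W$. Also $\|\dot W\|\le C\sqrt f$.

Suppose first that $L$ is finite. For $r=0$, the proof of Lemma C.2 uses only $\delta\le2/3$ and $\alpha\to0$. By continuous dependence, its hypothesis holds with the explicit solution of Section 4 in place of $N_0$. Thus GF reaches a point with $\sigma>0$ that is arbitrarily close to $(0,v)$, and then follows (15) on bounded time intervals as $\alpha\to0$.

By hyperbolicity, it follows the unstable branch and comes arbitrarily close to $W_{\pi_L}$. There $K_{1j}\ge c$, so $\dot f\le-cf$. The remaining path has length $O(\sqrt f)$, which proves the claim.

Now let $L=\infty$. The run of GVP is regular with one phase, and $I\in\mathcal G$. By Theorem 5.4, GF reaches $W_{\pi_\infty}+O(\alpha)$ with $N$ in a compact set. While $N$ stays in a slightly larger compact set, $K_{1j}\ge c\varepsilon$, so $\dot f\le-c\varepsilon f$. The remaining integral of $\sqrt f$ is then $O(\alpha/\varepsilon)=o(1)$. By (1) and (6), both $W$ and $N$ have remaining path length $o(1)$. Hence $W(\infty)$ exists and tends to $W_{\pi_\infty}$ as $\alpha\to0$. ∎
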